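# Integration of Fenchel Subdifferentials Characterizes Banach Dualities Among Souslin Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that Rockafellar's integration formula holds for all proper lower semicontinuous convex functions on a Hausdorff locally convex space if and only if each of these functions has at least one subgradient. We then determine the Souslin locally convex spaces with this property. Up to a change of topology that preserves the dual, they are the separable Banach spaces and the weak\* duals of separable Banach spaces. Every other Souslin locally convex space carries a proper lower semicontinuous convex function whose subdifferential is empty at every point.

**Keywords** Convex functions · Fenchel subdifferential · Rockafellar integration formula · Brøndsted–Rockafellar theorem · Locally convex spaces

**Mathematics Subject Classification (2020)** 46N10 · 46A20 · 46B10 · 47H05

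## 1 Introduction

A proper lower semicontinuous (l.s.c.) convex function on a Banach space has subgradients, by the theorem of A. Brøndsted and R.T. Rockafellar [3]. Its subdifferential is maximal monotone, and Rockafellar's integration formula reconstructs the function from it [16, 18]. Conjugation transfers these facts to dual Banach spaces with the weak\* topology; see also R.R. Phelps [15]. In other spaces they may fail. Building on an example of V. Klee [9], Brøndsted and Rockafellar found a nowhere subdifferentiable proper l.s.c. convex function on a Fréchet space. Closed convex sets without support points were constructed by N.T. Peck [14] in certain products of Banach spaces, by J.M. Borwein and D.W. Tingley [2] in certain normed spaces, and by V.P. Fonf [6] in every incomplete separable normed space. G. Wachsmuth [23] gave a finite valued nowhere subdifferentiable example.

Positive results in locally convex spaces have therefore been obtained by changing the problem. R. Correa, A. Hantoute and P. Pérez-Aros [4] consider only epi-pointed functions. S. Marcellin and L. Thibault [11] and J.E. Martínez-Legaz [12, Section 4] integrate ε-subdifferentials. The reason given in [12] for doing so is that no suitable existence theorem for subgradients is available. This raises two questions. Is the existence of subgradients the only obstacle to integration? And in which spaces is this obstacle absent?

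We answer the first question affirmatively for every Hausdorff locally convex space. If each proper l.s.c. convex function has a subgradient somewhere, then all these functions satisfy the integration formula and have maximal monotone subdifferentials. The proof converts the Riemann sums of [12, Theorem 3], which rest on a technique of P. Kocourek [10], into sums of exact subgradients. The part concerning monotonicity is close to work of M.D. Voisei [21, 22], who related maximality to representations by supporting half-spaces and tangent affine functions.

Our main result answers the second question for Souslin spaces. This class contains the separable Fréchet spaces, their weak\* duals, the usual spaces of test functions and distributions, and the spaces of measures on Polish spaces. We prove that within it the two classical settings are the only ones: either the space is a Banach space paired with its whole dual, or it is a dual Banach space paired with its predual. For Fréchet spaces and for normed spaces this is essentially contained in [3, 5] and in [6], respectively. The main new case is that of two Banach spaces which norm each other, neither being the dual of the other, such as $C[0,1]$ and $L^1[0,1]$. Here neither completeness nor normability is missing, and a different construction is needed. An example shows that the Souslin assumption cannot be omitted.

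We follow [17, 24] for Convex Analysis, and refer to [20] for Souslin spaces and to [7] for resolutions.

Section 2 proves the equivalence between existence of subgradients and integration. Section 3 shows that, under a mild countability assumption, these properties force complete norms on the space and on its dual. Section 4 contains the classification of Souslin spaces and its consequences for support points, spaces of measures and saddle functions.

## 2 Integration of Fenchel Subdifferentials of Functions Defined on Locally Convex Spaces

Throughout the paper, $X$ is a real Hausdorff locally convex space and $Y$ is its dual, endowed with $\sigma(Y,X)$. The notation $E'$ is reserved for the dual of a normed space $E$. We write $\Gamma(X)$ for the set of proper l.s.c. convex functions $X\to\mathbb R\cup\{+\infty\}$. This set depends only on the pair $(X,Y)$.

We say that $X$ has *property* (S) if $\operatorname{Dom}\partial f\neq\emptyset$ for every $f\in\Gamma(X)$. Conjugation is a bijection from $\Gamma(X)$ onto $\Gamma(Y)$, and $\partial f^*=(\partial f)^{-1}$. Hence $X$ has (S) if and only if $Y$ does. We will use this symmetry repeatedly.

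**Theorem 1** *The following statements are equivalent:*

(i) *$X$ has property* (S).

(ii) *For all $f\in\Gamma(X)$, $(x_0,y_0)\in\operatorname{graph}\partial f$ and $x\in X$,*
$$f(x)=f(x_0)+\sup\left\{\sum_{i=0}^{m-1}\langle x_{i+1}-x_i,y_i\rangle+\langle x-x_m,y_m\rangle\right\},\tag{1}$$
*where the supremum is over $m\ge0$ and $(x_i,y_i)\in\operatorname{graph}\partial f$, $i=1,\dots,m$.*

(iii) *If $f,g\in\Gamma(X)$ and $\partial f=\partial g$, then $f=g+const$.*

(iv) *$\partial f$ is maximal monotone for every $f\in\Gamma(X)$.*

Property (S) says nothing about where a subgradient lies. We will control its position by composing with functions of one variable. Let $\varphi:\mathbb R\to\mathbb R\cup\{+\infty\}$ be l.s.c., convex, nondecreasing and nonconstant, and set $\varphi(+\infty):=+\infty$. For $f\in\Gamma(X)$, the function $\varphi\circ f$ is l.s.c. and convex. If $y\in\partial(\varphi\circ f)(x)$, then
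$$t\langle z-x,y\rangle\le\varphi\big(f(x)+t(f(z)-f(x))\big)-\varphi(f(x))\qquad\forall z\in\operatorname{dom}f,\ \forall t\in\,]0,1].\tag{2}$$
For $b\in\mathbb R$, let $\varphi_b(t):=t-\sqrt{b-t}$ if $t\le b$ and $\varphi_b(t):=+\infty$ otherwise. If $b>\inf f$, then $T_bf:=\varphi_b\circ f$ belongs to $\Gamma(X)$.

**Lemma 1** *Let $f\in\Gamma(X)$, $b>\inf f$ and $w\in\partial(T_bf)(x)$. Then $f(x)<b$ and $w/\lambda\in\partial f(x)$, where $\lambda:=\varphi_b'(f(x))\ge1$.*

*Proof* Divide (2) by $t$ and let $t\to0$. If $f(x)=b$, any $z$ with $f(z)<b$ gives $\langle z-x,w\rangle=-\infty$, which is absurd. Thus $f(x)<b$, and we get $\langle z-x,w\rangle\le\lambda(f(z)-f(x))$ for every $z\in\operatorname{dom}f$. □

**Lemma 2** *Let $X$ have property* (S) *and let $f\in\Gamma(X)$. Then*
$$f(x)=\sup\{f(z)+\langle x-z,y\rangle:(z,y)\in\operatorname{graph}\partial f\}\qquad\forall x\in X.\tag{3}$$
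*Moreover, for $p\in\operatorname{dom}f$, $q\in Y$ and $\varepsilon>0$ there exists $(z,y)\in\operatorname{graph}\partial f$ such that*
$$f(z)-f(p)\le\langle z-p,q\rangle+\varepsilon,\qquad f(p)-f(z)\le\langle p-z,y\rangle+\varepsilon.\tag{4}$$
*In particular, $y\in\partial_\varepsilon f(p)$.*

*Proof* The function $h:=f^*-\langle x,\cdot\rangle\in\Gamma(Y)$ has infimum $-f(x)$. Let $b>\inf h$. Property (S) applied to $T_bh$, together with Lemma 1, gives $y\in\operatorname{Dom}\partial f^*$ with $h(y)<b$. For $z\in\partial f^*(y)$ we have $f(z)+\langle x-z,y\rangle=-h(y)>-b$. This proves the nontrivial inequality in (3).

To prove (4) we may subtract $q$ from $f$, and so assume that $q=0$. Put $b:=f(p)+\varepsilon$ and $g:=T_bf$. By (3) applied to $g$, there is $(z,w)\in\operatorname{graph}\partial g$ with
$$g(p)-g(z)-\langle p-z,w\rangle\le\varepsilon.$$
By Lemma 1, $f(z)<b$, which is the first inequality in (4), and $w=\lambda y$ with $y\in\partial f(z)$ and $\lambda=\varphi_b'(f(z))\ge1$. Convexity of $\varphi_b$ gives $g(p)-g(z)\ge\lambda(f(p)-f(z))$. Hence $f(p)-f(z)-\langle p-z,y\rangle\le\varepsilon/\lambda\le\varepsilon$. □

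*Proof of Theorem 1* (i) ⇒ (ii). Denote the right-hand side of (1) by $R(x)$. Clearly $R\le f$. Let $x\in\operatorname{dom}f$ and $m\ge2$, and put $\varepsilon:=m^{-2}$ and $p_i:=x_0+\frac im(x-x_0)$. For $i=1,\dots,m$ in turn, choose $(x_i,y_i)\in\operatorname{graph}\partial f$ by Lemma 2 with $p=p_i$ and $q=y_{i-1}$. Adding the two inequalities (4) gives
$$\langle x_i-p_i,y_{i-1}-y_i\rangle\ge-2\varepsilon.$$
Since $p_0=x_0$ and $p_m=x$, the expression in braces in (1) equals
$$\frac1m\sum_{i=0}^{m-1}\langle x-x_0,y_i\rangle+\sum_{i=1}^m\langle x_i-p_i,y_{i-1}-y_i\rangle.$$
We estimate the first sum as in [12]. For $1\le i\le m-1$, the inclusion $y_i\in\partial_\varepsilon f(p_i)$ yields $\frac1m\langle x-x_0,y_i\rangle\ge f(p_i)-f(p_{i-1})-\varepsilon$. Therefore
$$R(x)\ge f(p_{m-1})+\frac1m\langle x-x_0,y_0\rangle-\frac3m.$$
Letting $m\to\infty$ and using lower semicontinuity, we obtain $R=f$ on $\operatorname{dom}f$.

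Now let $x\in X$ be arbitrary. Appending a pair $(z,y)\in\operatorname{graph}\partial f$ to the chains in (1) gives
$$R(x)\ge R(z)+\langle x-z,y\rangle=f(z)+\langle x-z,y\rangle.$$
Thus $R(x)\ge f(x)$ by (3).

(ii) ⇒ (i). Suppose that $f\in\Gamma(X)$ has no subgradient. Then $f$ is not constant on its domain, so there are $x_0,\bar x\in\operatorname{dom}f$ with $f(x_0)<f(\bar x)$. Let $g:=(\max\{f-f(x_0),0\})^2$; note that $0\in\partial g(x_0)$. By (2), for each $(x,y)\in\operatorname{graph}\partial g$ there is $\lambda\ge0$ such that $\langle z-x,y\rangle\le\lambda(f(z)-f(x))$ for all $z\in\operatorname{dom}f$. As $\partial f(x)=\emptyset$, we must have $\lambda=0$. Hence all the terms in formula (1) for $g(\bar x)$ are nonpositive, although $g(\bar x)>0$.

(i) ⇔ (iii). Statement (iii) follows at once from (i) and (ii). Conversely, if $f$ has no subgradient, then $\partial(2f)=\partial f$. By (iii), $f$ is constant on its domain, so $0$ is a subgradient, a contradiction.

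(i) ⇔ (iv). The empty operator is not maximal monotone, so (iv) implies (i). Assume (i), and take a pair outside $\operatorname{graph}\partial f$. After a translation and the addition of a continuous affine function, we may suppose that this pair is $(0,0)$ and that $\inf f<0<f(0)$. The function $g:=T_0f$ is nonpositive on its domain, and $g(0)=+\infty$. By (3) there is $(z,w)\in\operatorname{graph}\partial g$ with $g(z)-\langle z,w\rangle>0$, whence $\langle z,w\rangle<0$. By Lemma 1, a positive multiple of $w$ belongs to $\partial f(z)$. Thus $(0,0)$ is not monotonically related to $\operatorname{graph}\partial f$. □

## 3 A Characterization of Banach Spaces

In this section we derive norms from property (S). A *bounded resolution* of $X$ is a family $(B_\alpha)_{\alpha\in\mathbb N^{\mathbb N}}$ of bounded sets that covers $X$ and satisfies $B_\alpha\subseteq B_\gamma$ whenever $\alpha\le\gamma$ coordinatewise. A metrizable space has one: take $B_\alpha:=\bigcap_k\alpha_kU_k$, where $(U_k)$ is a base of absolutely convex neighborhoods of $0$. A countable union of subspaces with bounded resolutions $(B^n_\alpha)$ also has one, namely $\bigcup_{n\le\alpha_1}B^n_\alpha$.

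**Theorem 2** *Let $X$ have property* (S), *and assume that $X$ or $Y$ has a bounded resolution. Then there are complete norms on $X$ and on $Y$ such that*
$$\|x\|=\sup_{\|y\|\le1}\langle x,y\rangle,\qquad\|y\|=\sup_{\|x\|\le1}\langle x,y\rangle\qquad\forall x\in X,\ \forall y\in Y.\tag{5}$$
*The bounded subsets of $X$ and of $Y$ are the norm bounded ones.*

We need two lemmas. The inductive construction in the second one goes back to M. Eidelheit [5].

**Lemma 3** *If $X$ has property* (S) *and $(b_n)$ is a bounded sequence in $X$, then $\sum_n4^{-n}b_n$ converges weakly in $X$.*

*Proof* Define a linear functional on $Y$ by $\xi(y):=\sum_n4^{-n}\langle b_n,y\rangle$. The series converges uniformly on the closed convex set
$$C:=\{y\in Y:|\langle b_n,y\rangle|\le2^n\ \ \forall n\}.$$
Hence the function $g$ equal to $\xi$ on $C$ and to $+\infty$ elsewhere belongs to $\Gamma(Y)$. Take $(y,x)\in\operatorname{graph}\partial g$ and $N$ with $\sup_n|\langle b_n,y\rangle|\le2^N$. If $d\in Y$ vanishes at $b_1,\dots,b_N$, then $y\pm td\in C$ for small $t>0$, and so $\xi(d)=\langle x,d\rangle$. It follows that $\xi-x$ is a linear combination of $b_1,\dots,b_N$. Thus $\xi\in X$. □

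**Lemma 4** *Let $X$ have property* (S), *and let $C_1\supseteq C_2\supseteq\cdots$ be subsets of $X$ such that each $y\in Y$ is bounded on some $C_k$. Then some $C_k$ is bounded.*

*Proof* Suppose that all the sets are unbounded. We may replace them by their absolutely convex hulls. The subspaces $Y_k:=\{y:y\text{ is bounded on }C_k\}$ are proper and increase to $Y$. Passing to a subsequence, we can choose $y_k\in Y_{k+1}\setminus Y_k$ for every $k$.

The image $Q$ of $C_k$ in $\mathbb R^k$ under $(y_1,\dots,y_k)$ is convex, symmetric and unbounded. Since $0\in\operatorname{ri}Q$, it contains a line through $0$ [17, Section 8]. Its first $k-1$ coordinates are bounded, so this line is the last axis. Therefore
$$\forall r\in\mathbb R\ \ \exists b\in C_k:\qquad\langle b,y_k\rangle=r,\qquad\langle b,y_j\rangle=0\quad(j<k).\tag{6}$$

Consider $f:=\sum_j2^{-j}\exp\langle\cdot,y_j\rangle\in\Gamma(X)$, and take $(x,y)\in\operatorname{graph}\partial f$. Choose $k$ and $M$ such that $|\langle\cdot,y\rangle|\le M$ on $C_k$, and let $r>0$. By (6) we can successively choose $b_j\in C_j$, $j\ge k$, annihilated by $y_1,\dots,y_{j-1}$ and such that
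$$\langle4^{-k}b_k,y_k\rangle=-r,\qquad\Big\langle\sum_{l=k}^j4^{-l}b_l,y_j\Big\rangle=0\quad(j>k).$$
The sequence $(b_j)$ is weakly bounded, hence bounded. By Lemma 3, $d:=\sum_{j\ge k}4^{-j}b_j$ exists in $X$. It satisfies $\langle d,y_k\rangle=-r$, $\langle d,y_j\rangle=0$ for $j\ne k$, and $|\langle d,y\rangle|\le M$. Consequently
$$-\frac Mr\le f\Big(x+\frac dr\Big)-f(x)=-2^{-k}(1-e^{-1})\exp\langle x,y_k\rangle.$$
This is false for large $r$. □

*Proof of Theorem 2* By symmetry we may assume that $X$ has a bounded resolution $(B_\alpha)$. For a finite sequence $s$ of positive integers, let $C_s$ be the union of the sets $B_\gamma$ with $\gamma$ extending $s$. Fix $\alpha$, and write $\alpha|k:=(\alpha_1,\dots,\alpha_k)$.

Each $y\in Y$ is bounded on some $C_{\alpha|k}$. Otherwise there would be $\gamma^k$ extending $\alpha|k$ and $x_k\in B_{\gamma^k}$ with $|\langle x_k,y\rangle|>k$. The coordinatewise supremum $\gamma$ of the $\gamma^k$ is finite, and the bounded set $B_\gamma$ would contain every $x_k$.

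By Lemma 4, some $C_{\alpha|k}$ is bounded, and this set contains $B_\alpha$. There are only countably many sets $C_s$, so $X$ is the union of an increasing sequence of bounded sets $D_k$. Their absolute polars $D_k^\circ\subseteq Y$ decrease, and each $x\in X$ is bounded on one of them. By Lemma 4 applied to $Y$, some $B_Y:=D_k^\circ$ is bounded. It is also absorbing, because $D_k$ is bounded. Hence $B_X:=B_Y^\circ$ is bounded and absorbing, and $B_X^\circ=B_Y$. The gauges of $B_X$ and $B_Y$ are norms satisfying (5).

A norm Cauchy sequence in $X$ has a subsequence with $\|x_{n+1}-x_n\|\le4^{-n}$. This subsequence converges weakly by Lemma 3, and then in norm, since the norm is weakly l.s.c. The same argument applies to $Y$. The last assertion follows from (5) and the uniform boundedness principle. □

**Corollary 1** *Let $X$ be quasibarrelled, and assume that $X$ or $Y$ has a bounded resolution. Then the statements of Theorem 1 hold if and only if the topology of $X$ is defined by a complete norm. This applies to metrizable spaces and to their Hausdorff countable inductive limits.*

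*Proof* Under (S), the unit ball given by Theorem 2 is a bounded barrel that absorbs every bounded set. It is therefore a bounded neighborhood of $0$, and its gauge defines the topology. The converse is the Brøndsted–Rockafellar theorem. □

## 4 Integration of Fenchel Subdifferentials of Functions Defined on Souslin Spaces

We call $(X,Y)$ a *Banach duality* if it is isomorphic, as a dual pair, to $(E,E')$ or to $(E',E)$ for some Banach space $E$. In that case the bounded sets determine the norms up to equivalence. Recall that a Hausdorff space is *Souslin* if it is a continuous image of $\mathbb N^{\mathbb N}$. Our main result is the following.

**Theorem 3** *Let $X$ be a Souslin locally convex space. Then the statements of Theorem 1 hold if and only if $(X,Y)$ is a Banach duality. The Banach space $E$ is then separable.*

In view of Theorem 2, we have to deal with two Banach spaces satisfying (5). Then $Y$ is a closed subspace of $X'$ and $X$ is a closed subspace of $Y'$, and we must show that one of these inclusions is an equality. The next proposition provides the function that does this. Its assumption (a) can hold only if $Y\ne X'$, and its assumption (b) only if $X\ne Y'$.

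**Proposition 1** *Let $X$ and $Y$ carry complete norms satisfying* (5). *Assume that $Y$ contains*

(a) *a decreasing sequence $(A_i)$ of nonempty, bounded, $\sigma(Y,X)$-closed convex sets with empty intersection, and*

(b) *a $\sigma(Y,X)$-null sequence $(v_i)$ such that $\beta(v_i)\ge1$ for some $\beta\in Y'$ and all $i$.*

*Choose $u_i\in A_i$, and define*
$$f:=\sum_{k=1}^\infty f_k,\qquad f_k(x):=\max\Big\{0,\ k2^{-k}+\sup_i\langle x,2^{-k}u_i+v_i\rangle\Big\}.\tag{7}$$
*Then $f\in\Gamma(X)$, and $f$ has no subgradient in $Y$ at any point.*

*Proof* The function $f$ is a supremum of $\sigma(X,Y)$-continuous affine functions, and $f(0)=2$, so $f\in\Gamma(X)$. The sequences $(u_i)$ and $(v_i)$ are norm bounded, so each $f_k$ is finite and norm continuous.

Let $\mathcal M$ be the cone of positive linear functionals on $\ell_\infty$. For $m\in\mathcal M$, put $|m|:=m(1,1,\dots)$ and define $Um,Vm\in X'$ by
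$$\langle x,Um\rangle:=m\big((\langle x,u_i\rangle)_i\big),\qquad\langle x,Vm\rangle:=m\big((\langle x,v_i\rangle)_i\big).$$
The maps $U$ and $V$ are continuous for the weak\* topologies. Let $e_i$ denote the unit vectors of $\ell_\infty$, and define the singular part of $m$ by
$$m^s(a):=m(a)-\sum_im(e_i)a_i.$$
It is positive, vanishes on $c_0$, and depends linearly on $m$.

*Step 1. The cone $P:=\{\sum_it_iv_i:t\in\ell_1,\ t\ge0\}$ is contained in $Y$ and is weak\* closed in $X'$.*

The inclusion follows from the completeness of $Y$. The map $t\mapsto\sum_it_iv_i$ is the adjoint of a bounded operator $X\to c_0$, so it is weak\* continuous. For $t\ge0$ we have
$$\|t\|_1\le\beta\Big(\sum_it_iv_i\Big)\le\|\beta\|\,\Big\|\sum_it_iv_i\Big\|.$$
Hence $P$ meets each closed ball of $X'$ in a weak\* compact set, and the Krein–Šmulian theorem applies.

Note also that $\beta\ge0$ on $P$. Since $(\langle x,v_i\rangle)_i\in c_0$, we have $Vm=\sum_im(e_i)v_i\in P$, and so
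$$m^s=0\quad\Longrightarrow\quad\beta(Vm)\ge|m|.\tag{8}$$

*Step 2. If $m\in\mathcal M$ and $Um\in Y$, then $m^s=0$.*

We have $Um^s=Um-\sum_im(e_i)u_i\in Y$. If $m^s\ne0$, the point $u:=Um^s/|m^s|\in Y$ satisfies
$$\langle x,u\rangle\le\sup_{i\ge n}\langle x,u_i\rangle\qquad\forall x\in X,\ \forall n.$$
By the separation theorem, $u$ belongs to every $A_n$. This contradicts (a).

*Step 3. Decomposition of a subgradient.*

We write $\partial'$ for the subdifferential with values in $X'$. If $g$ is a supremum of affine functions whose slopes lie in a weak\* closed convex set $Q\subseteq X'$, then $\partial'g(x)\subseteq Q$. Indeed, every $w\in\partial'g(x)$ satisfies $\langle d,w\rangle\le g(x+d)-g(x)\le\sup_{q\in Q}\langle d,q\rangle$ for all $d\in X$.

Suppose that $y\in Y$ is a subgradient of $f$ at $x$. Fix an integer $K>\sup_i|\langle x,u_i\rangle|$. Since $\langle x,v_i\rangle\to0$, we have $f_k(x)>0$ for all $k\ge K$. Given $N\ge1$, put $I:=\{K,\dots,K+N-1\}$ and $g:=\sum_{k\notin I}f_k$. The sum rule for the norm topology [24, Section 2.8] gives
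$$y=w_0+\sum_{k\in I}w_k,\qquad w_0\in\partial'g(x),\quad w_k\in\partial'f_k(x).$$
For $k\in I$, the entry $0$ of the maximum in (7) is inactive on a norm neighborhood of $x$. The other slopes lie in the weak\* compact convex set $\{2^{-k}Um+Vm:m\in\mathcal M,\ |m|=1\}$. Therefore
$$w_k=2^{-k}Um_k+Vm_k,\qquad m_k\in\mathcal M,\quad|m_k|=1.$$
The function $g$ is a supremum of affine functions whose slopes are finite sums $\sum_k(2^{-k}u_{i(k)}+v_{i(k)})$ over distinct indices $k$. These slopes lie in the convex set $\{Um:m\in\mathcal M,\ |m|\le1\}+P$. By Step 1 this set is the sum of a weak\* compact set and a weak\* closed one, so it is weak\* closed. Thus $w_0=Um_0+p$, with $m_0\in\mathcal M$, $|m_0|\le1$ and $p\in P$. Setting $m:=m_0+\sum_{k\in I}2^{-k}m_k$, we arrive at
$$y=Um+p+\sum_{k\in I}Vm_k,\qquad|m|\le2.\tag{9}$$

*Step 4. Conclusion.*

All the terms in (9) other than $Um$ belong to $Y$. Hence $Um\in Y$, and $m^s=0$ by Step 2. Singular parts are positive and cannot cancel, so $m_k^s=0$ for every $k\in I$. Applying $\beta$ to (9) and using (8), we get
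$$\beta(y)\ge N-2\|\beta\|\sup_i\|u_i\|.$$
Since $N$ is arbitrary, this is impossible. □

The use of positive combinations in this construction was suggested by M.I. Ostrovskii's work on weak\* derived sets of convex sets [13].

*Proof of Theorem 3* A Banach duality has property (S), by [3] and symmetry. Conversely, assume (S), and let $\pi:\mathbb N^{\mathbb N}\to X$ be a continuous surjection. The compact sets $\pi(\{\gamma:\gamma\le\alpha\})$ form a bounded resolution. Theorem 2 thus provides complete norms satisfying (5); let $B_X$ and $B_Y$ be their closed unit balls. Suppose that $Y\ne X'$ and $X\ne Y'$.

We first observe that $Y$ satisfies (a) whenever $B_Y$ is Lindelöf for $\sigma(Y,X)$. Indeed, take $\xi\in X'\setminus Y$ with $\|\xi\|\le1$, and consider the closed convex sets
$$\{y\in B_Y:|\langle x,y\rangle-\xi(x)|\le1\},\qquad x\in X.$$
Their intersection is empty. They have the finite intersection property, because (5) and the bipolar theorem show that $B_Y$ is weak\* dense in the unit ball of $X'$. By the Lindelöf property, some countable subfamily has empty intersection, and its successive finite intersections give (a).

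The same observation holds with $X$ and $Y$ interchanged. As $B_X$ is a closed subset of a Souslin space, it is weakly Lindelöf. So $X$ satisfies the counterpart of (a). We now distinguish two cases.

*Case 1. Some $\sigma(X,Y)$-null sequence in $X$ is not $\sigma(X,X')$-null.* A subsequence of it satisfies the counterpart of (b) for a suitable $\beta\in X'$. Proposition 1, with $X$ and $Y$ interchanged, gives a function in $\Gamma(Y)$ without subgradients. This contradicts (S).

*Case 2. Every $\sigma(X,Y)$-null sequence in $X$ is $\sigma(X,X')$-null.* Then $\pi$ is sequentially continuous, hence continuous, for $\sigma(X,X')$. The Banach space $X$ is therefore weakly separable, and so it has a norm dense sequence $(x_j)$. The unit ball of $X'$ is then weak\* compact and metrizable. Its subset $B_Y$ is Lindelöf, and $Y$ satisfies (a).

Since $X$ is a proper closed subspace of $Y'$, there is $\eta\in Y''$ of norm one that vanishes on $X$. Choose $\beta\in Y'$ with $\eta(\beta)>1$. By Goldstine's theorem there are $v_i\in B_Y$ such that
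$$\beta(v_i)\ge1,\qquad|\langle x_j,v_i\rangle|\le1/i\quad(j\le i).$$
This sequence satisfies (b), and Proposition 1 again contradicts (S).

Thus $Y=X'$ or $X=Y'$. In the first case the Banach space $X$ is weakly separable, hence separable. In the second case $B_X$ is compact and Souslin for $\sigma(X,Y)$, hence metrizable, so the Banach space $Y$ is separable. □

Our first consequence describes the coarser locally convex topologies of a separable Banach space for which integration remains possible.

**Corollary 2** *Let $E$ be a separable Banach space and let $Y\subseteq E'$ be a subspace that separates the points of $E$. The statements of Theorem 1 hold for $(E,\sigma(E,Y))$ if and only if either $Y=E'$, or $Y$ is norm closed and the canonical map $E\to Y'$ is onto.*

*Proof* The space is Souslin. A complete norm on $E$ satisfying (5) is l.s.c. for the original norm, hence continuous, hence equivalent to it. Now apply Theorem 3. □

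For instance, the pairs $(c,\ell_1)$ and $(C[0,1],L^1[0,1])$ fail (S).

Theorem 3 also yields a converse of the support theorems of E. Bishop and R.R. Phelps [1, 15].

**Corollary 3** *Let $X$ be a Souslin locally convex space. Every nonempty closed convex proper subset of $X$ is the intersection of its closed supporting half-spaces if and only if $(X,Y)$ is a Banach duality.*

*Proof* For sufficiency, apply (3) to the indicator function of the set. For necessity we may assume $X\ne\{0\}$ and write $X=H\times\mathbb R$, where $H$ is a closed hyperplane. The epigraph of any $f\in\Gamma(H)$ contains no vertical line, so one of its supporting half-spaces is not vertical. This gives a subgradient. By Theorem 3, $H$ and its dual form a Banach duality, and therefore so do $X$ and $Y$. □

**Corollary 4** *Let $T$ be a Polish space, and let $M(T)$ be the space of finite signed Borel measures on $T$, paired with the space $C_b(T)$ of bounded continuous functions. The statements of Theorem 1 hold for $M(T)$ if and only if $T$ is compact or discrete.*

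*Proof* The cone of positive measures is Polish, so $M(T)$ is Souslin. The bounded sets of the pair are those of the total variation and supremum norms. By Theorem 3, (S) holds exactly when $M(T)'=C_b(T)$ or $C_b(T)'=M(T)$.

The first equality, applied to the functionals $\mu\mapsto\mu(\{t\})$, forces every point to be isolated. The second forces $T$ to be compact. Indeed, if $(t_n)$ has no cluster point, the limit of $h(t_n)$ along a free ultrafilter defines a functional of $h\in C_b(T)$ that violates dominated convergence. Conversely, the first equality holds for countable discrete $T$, and the second for compact $T$. □

The next consequence needs no separability.

**Corollary 5** *Let $E$ and $F$ be Banach spaces, and endow $E\times F'$ with the product of the norm and weak\* topologies. The statements of Theorem 1 hold for this space if and only if $E$ or $F$ is reflexive.*

*Proof* The dual is $E'\times F$, and we have a Banach duality if $E$ or $F$ is reflexive. Otherwise, choose separable nonreflexive closed subspaces $E_0\subseteq E$ and $F_0\subseteq F$. Property (S) passes to closed subspaces, as one sees by extending functions by $+\infty$. Using symmetry as well, it would pass successively from $E\times F'$ to $E_0\times F'$, $E_0'\times F$, $E_0'\times F_0$ and $E_0\times F_0'$. The last space is Souslin. It does not form a Banach duality with $E_0'\times F_0$, because $F_0''\ne F_0$ and $E_0''\ne E_0$. This contradicts Theorem 3. □

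For $E=c_0$ and $F=\ell_1$, formula (7) gives the explicit function
$$f(x,z)=\sum_{k=1}^\infty\max\Big\{0,\ k2^{-k}+\sup_i\,(x_i+2^{-k}z_i)\Big\},\qquad(x,z)\in c_0\times\ell_\infty,$$
which has no subgradient in $\ell_1\times\ell_1$.

Rockafellar [19] proved that the operator associated with a closed proper saddle function on $E\times F$ is maximal monotone if $E$ or $F$ is reflexive. Corollary 5 shows that this assumption on the spaces cannot be weakened. The partial conjugate of $f\in\Gamma(E\times F')$ in its second variable is a closed proper saddle function on $E\times F$, and the graph of its operator is obtained from $\operatorname{graph}\partial f$ by exchanging two variables, up to signs. If neither space is reflexive, this graph can therefore be empty.

Finally, the Souslin assumption in Theorem 3 cannot be omitted, nor replaced by the existence of a bounded resolution. The proof uses a closing-off argument familiar from the theory of Valdivia compacta [8].

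**Proposition 2** *Let $I$ be uncountable, let $Y$ be the space of bounded real functions on $I$ with countable support, and let $X:=\ell_1(I)$ carry the topology $\sigma(X,Y)$. Then $X$ has a bounded resolution and property* (S), *but $(X,Y)$ is not a Banach duality.*

*Proof* The bounded sets are those of the usual norms, and the balls give a bounded resolution. Since $Y\ne\ell_\infty(I)$ and $X\ne Y'$, the pair is not a Banach duality.

Let $f\in\Gamma(X)$ and $K_n:=\{(y,r)\in\operatorname{epi}f^*:\|y\|_\infty\le n\}$. We construct countable sets $J_1\subseteq J_2\subseteq\cdots$ in $I$. Given $J_l$, choose for each $n$ a countable subset of $K_n$ whose image in $\mathbb R^{J_l}\times\mathbb R$ is dense in the image of $K_n$. Let $J_{l+1}$ consist of $J_l$ and the supports of the first components of the chosen points. Put $J:=\bigcup_lJ_l$, and let $\rho$ denote multiplication by the characteristic function of $J$.

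If $(y,r)\in K_n$, then $(\rho y,r)$ is a pointwise limit of elements of $K_n$. On bounded subsets of $Y$, pointwise convergence is $\sigma(Y,X)$-convergence, so $(\rho y,r)\in K_n$. Hence $f^*\circ\rho\le f^*$, and by conjugation $f\circ\rho\le f$. In particular, the restriction of $f$ to the Banach space $\ell_1(J)$ is proper. By [3] it has a subgradient $y\in\ell_\infty(J)\subseteq Y$ at some point $x$. For every $z\in X$,
$$f(z)\ge f(\rho z)\ge f(x)+\langle\rho z-x,y\rangle=f(x)+\langle z-x,y\rangle,$$
so $y\in\partial f(x)$. □

We do not know whether Theorem 2 remains true without any assumption on resolutions.
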